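# Reverse Engineering Learning Algorithms with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Anand and DeWeese showed that the activation function of a one-hidden-layer network can be chosen to produce any dot-product kernel. We show that it can be chosen to produce any *learning algorithm* that shares the symmetries of gradient descent. The network has Gaussian initialization, and both layers are trained by plain gradient descent on the square loss. On normalized integer inputs that affinely span the input space, with binary labels, a learning rule can be realized to arbitrary accuracy if and only if it respects rotations, reorderings and label negation. Five gradient steps suffice. If the rule computes a shallow ReLU network of polynomial size and weight norm from the Gram matrix in polynomial time, then the width, the number of bits of precision and the time to evaluate the activation are all polynomial. With small initialization, the activation can equal ReLU outside an arbitrarily short interval, and training can be made to converge arbitrarily close to any symmetric choice of interpolant.

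## 1. Introduction

An architecture, an initialization and an optimizer together define a *learning rule*, a map from training sets to predictors. In the neural tangent kernel (NTK) regime this map is kernel regression (Jacot et al., 2018). Simon et al. (2022) ran the correspondence backwards: for any dot-product kernel, they found an activation whose one-hidden-layer (1HL) network has that NTK. They proposed this as a route to principled design, and suggested that depth may be unimportant for fully-connected networks (FCNs).

Both proposals concern the learning rule, which the kernel describes in only one regime. Kernel regression is linear in the labels and learns no features. Indeed, Simon et al. observed perfect generalization on a parity problem and noted that the kernel could not explain it. This leads to a broader question: *which learning rules can be obtained by choosing the activation of a 1HL network, when the initialization and the optimizer are standard?*

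Three constraints are well known. Gradient descent from Gaussian weights has no preferred input basis, no preferred order of the samples, and no preferred sign of the labels. In the setting of Section 2, we prove that there are no other constraints.

Our contributions are the following:

- We characterize the realizable learning rules, and construct an activation that realizes each one in five gradient steps. These rules include the mean predictor of any deep FCN, with feature learning.
- We show that the construction preserves polynomial running time. For example, a single efficiently computable activation learns every parity from polynomially many samples.
- We show that a modification of ReLU near its kink can give gradient descent from small initialization an arbitrary symmetric implicit bias.
- We extend the construction to real-valued inputs, with more steps and no efficiency guarantee.

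### 1.1 Related Work

The map from activations to kernels was studied by Daniely et al. (2016) and inverted for the NTK by Simon et al. (2022). Bietti & Bach (2021) showed that deep and shallow ReLU kernels have the same eigenvalue decay. These results stay within the kernel regime.

The closest work outside that regime is that of Abbe & Sandon (2020) and Abbe et al. (2021), from whom we take the idea of emulating an algorithm by first extracting the samples from gradients. They show that gradient methods can emulate any efficient learner, using a network whose wiring and initial weights encode a circuit. Their theorems allow more general predictors and need less precision than ours.

Abbe & Boix-Adserà (2022) asked what remains of this universality for ordinary architectures and initializations. Building on Ng (2004) and Li et al. (2021), they derived lower bounds from equivariance, with matching positive results for weak learning. We prove a converse for entire learning rules. To our knowledge, it is the first such emulation theorem for an FCN with Gaussian initialization. Our result on convergence complements Vardi & Shamir (2021), who showed that the implicit bias of a ReLU neuron under the square loss has no description by an explicit regularizer.

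Two other ingredients have precedents. Maiorov & Pinkus (1999) stored different functions in different ranges of one activation. Haas et al. (2023) added small, fast oscillations to an activation to change its derivative while barely changing its values.

## 2. Theoretical Background

### 2.1 Preliminaries and Notation

Fix positive integers $n,d,q$, and let $\mathbb S=\{x\in\mathbb R^d:|x|^2=q\}$. Test points range over all of $\mathbb S$, and $\|\cdot\|$ is the supremum norm. Except in Theorem 3.4, a dataset $D=(x_i,y_i)_{i\le n}$ obeys the following assumption, which covers the Boolean cube.

**Assumption 2.1.** The inputs are distinct points of $\mathbb S\cap\mathbb Z^d$, and the labels lie in $\{\pm1\}$.

We implement biases by appending a constant. Let $b$ be the least positive integer with $b^2>q$, and put $u=(x,b)$ and $g=|u|^2$. The Gram matrix $G$ has entries
$$g_{ik}=u_i\cdot u_k\in\{1,\dots,g\},\qquad g_{ik}=g\iff i=k.$$

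The network of width $N$ is
$$f(x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\,\phi(w_j\cdot u),$$
with independent initial values $a_j\sim\mathcal N(0,1)$ and $w_j\sim\mathcal N(0,\sigma^2I)$. For $\sigma=1$ this is the NTK parameterization, with the input normalization absorbed into $\phi$.

Write $\rho_i=y_i-f(x_i)$. Gradient descent on $\frac12\sum_i\rho_i^2$ with step size $\eta$ makes the updates
$$\Delta a_j=\frac\eta{\sqrt N}\sum_i\rho_i\,\phi(w_j\cdot u_i),\qquad \Delta w_j=\frac{\eta\, a_j}{\sqrt N}\sum_i\rho_i\,\phi'(w_j\cdot u_i)\,u_i.\tag{1}$$
The network after $t$ steps is $f_t$, with parameters $a_j^{(t)},w_j^{(t)}$.

### 2.2 Learning Rules

Let $\mathfrak D$ be a family of datasets closed under reordering and under negating all labels. A *learning rule* assigns a continuous function $\mathcal A_D:\mathbb S\to\mathbb R$ to each $D\in\mathfrak D$. It is *symmetric* if:

1. $\mathcal A_{OD}(Ox)=\mathcal A_D(x)$ whenever $O$ is orthogonal and $D,OD\in\mathfrak D$;
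2. reordering the samples leaves $\mathcal A_D$ unchanged;
3. negating the labels negates $\mathcal A_D$.

The rule *interpolates* if $\mathcal A_D(x_i)=y_i$ always holds. For fixed $\sigma$ and $\eta$, it is *realizable* if for every $\epsilon>0$ there are $N,\phi,T$ such that
$$\Pr(\|f_T-\mathcal A_D\|\le\epsilon)\ge2/3\qquad\text{for each }D\in\mathfrak D.$$
The activation is chosen before the data are seen.

We call $\mathfrak D$ *spanning* if the inputs of each dataset affinely span $\mathbb R^d$, so that the $u_i$ span $\mathbb R^{d+1}$.

### 2.3 Samplers

To measure the cost of a rule, we describe it by an algorithm that produces one random neuron.

**Definition 2.2.** A *sampler* maps $(G,y)$ and a seed $\xi\in\{0,\dots,2^r-1\}$ to a sign $\varsigma$ and coefficients $\gamma\in\mathbb R^n$, which specify $v=\sum_i\gamma_iu_i$. It has *size* $B\ge1$ if $\sqrt g\,|v|\le B$ throughout $\mathfrak D$. Its mean over a uniform seed is
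$$F_D(x)=\mathbb E_\xi\big[\varsigma\,\mathrm{ReLU}(v\cdot u)\big].$$
It *represents* $\mathcal A$ within $\epsilon$ if $\|F_D-\mathcal A_D\|\le\epsilon$ for all $D\in\mathfrak D$.

An algorithm that outputs a 1HL ReLU network from $(G,y)$ gives a sampler: pad the network to a power of two, select a neuron uniformly, and rescale it. The Gram matrix is the appropriate input because gradient descent has access to nothing more. The initial preactivations have law $\mathcal N(0,\sigma^2G)$, and their updates depend on the inputs only through $G$.

Define the *bump* $v_i^\circ$ by $v_i^\circ\cdot u=x_i\cdot x-q+\frac12$. This function attains its maximum $\frac12$ on $\mathbb S$ at $x_i$, and is at most $-\frac12$ at every other training input.

**Lemma 2.3.** *On a spanning family, every symmetric rule is represented within any $\epsilon>0$ by a sampler. If the rule interpolates, we may also require that $F_D$ interpolates, that every output satisfies $v\cdot u_i\ne0$ for all $i$, and that each $2^rv_i^\circ$ is an output.*

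*Proof.* There are finitely many pairs $(G,y)$. Choose one dataset for each. ReLU neurons with biases span a dense subspace of $C(\mathbb S)$ (Leshno et al., 1993), so some finite network $\hat f$ is within $\epsilon/(n+1)$ of $\mathcal A_D$. By perturbing its biases we may assume that no training preactivation vanishes.

If the rule interpolates, add $2(y_i-\hat f(x_i))\mathrm{ReLU}(v_i^\circ\cdot u)$ and the cancelling pair $\pm\mathrm{ReLU}(v_i^\circ\cdot u)$ for each $i$. The resulting network interpolates and is within $\epsilon$ of $\mathcal A_D$.

Discard terms with coefficient zero. Pad all the networks to a common size $2^r$ with the weight $-u_1/g$, whose neuron vanishes on $\mathbb S$. Absorb $2^r$ times the modulus of each coefficient into its weight, and expand the weights in the $u_i$. Any other dataset with the same $(G,y)$ has the form $OD$, so the same coefficients work for it by symmetry. ∎

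We also use a uniform version of the sampling bound of Maurey and Barron (Barron, 1993). If $(s_j,v_j)$ are i.i.d. and $s_j=\pm1$, then symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\Big\|\frac1N\sum_js_j\mathrm{ReLU}(v_j\cdot u)-\mathbb E\big[s_1\mathrm{ReLU}(v_1\cdot u)\big]\Big\|\le4\sqrt{g\,\mathbb E|v_1|^2/N}.\tag{2}$$

## 3. Theoretical Results

Throughout, $\epsilon,\beta\in(0,1)$. An *$\epsilon$-smoothing of ReLU* is a $C^\infty$ function that equals ReLU outside $[-\epsilon,\epsilon]$ and is within $\epsilon$ of ReLU everywhere. It need not be monotone.

**Theorem 3.1 (Reverse engineering of learning rules).** *Fix any $\sigma,\eta>0$. A learning rule on a spanning family is realizable if and only if it is symmetric. In that case one can take $T=5$ and $\phi\in C^\infty$.*

**Theorem 3.2 (Efficiency).** *Let a symmetric rule $\mathcal A$ be represented within $\epsilon$ by a sampler of size $B$, and let $N\ge(28B/(\beta\epsilon))^2$. For all $\sigma,\eta>0$ there is $\phi\in C^\infty$ such that, for each $D\in\mathfrak D$,*
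$$\Pr\big(\|f_5-\mathcal A_D\|\le3\epsilon\big)\ge1-\beta.$$

*(a) There is a threshold $\sigma_0\ge2^{-\mathrm{poly}(n,d,q,r,N)}$ such that $\phi$ is an $\epsilon$-smoothing of ReLU whenever $\sigma\le\sigma_0$.*

*(b) Suppose that the sampler runs in time $T_{\rm s}$ and that $\sigma,\eta$ are rational. Then $\phi(z)$ and $\phi'(z)$ can be evaluated in time polynomial in $n,d,q,r,N,T_{\rm s}$, the bit lengths of $\sigma,\eta,z$, and the number of bits requested. The guarantee remains valid when the updates (1) are rounded to polynomially many bits.*

**Theorem 3.3 (Training to convergence).** *Let $\mathcal A$ be a symmetric interpolating rule on a spanning family. For all large enough $N$, all $\sigma>0$ and all $0<\eta\le1/(4ng)$, there is $\phi\in C^\infty$ with the following property. For each $D\in\mathfrak D$, with probability at least $1-\beta$, the parameters converge to a point of zero loss and*
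$$\|f_t-\mathcal A_D\|\le\epsilon\qquad\text{for all }t\ge5.$$
*For small enough $\sigma$, the activation is an $\epsilon$-smoothing of ReLU.*

**Theorem 3.4 (Real inputs).** *Let $n>d\ge2$. Let $D$ be a random dataset with labels in $\{\pm1\}$ whose inputs have a joint density on $\mathbb S\times\dots\times\mathbb S$. Let $\mathcal A$ be a Borel measurable symmetric rule. For all $\sigma,\eta>0$ there are $N$, $\phi\in C^\infty$ and $T\le3n^2$ such that $\|f_T-\mathcal A_D\|\le\epsilon$ with probability at least $1-\beta$ over the data and the initialization.*

**Corollary 3.5 (Deep networks).** *Take an FCN of any depth and width, with differentiable activations and the usual centered Gaussian initialization. Train it by full-batch gradient descent on the square loss for any number of steps, and clip its output to $[-1,1]$. On a spanning family, its mean predictor is realizable with one hidden layer.*

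We prove Theorems 3.1 and 3.2 and Corollary 3.5 here, using a proposition established in Section 4. Theorems 3.3 and 3.4 are proved in the appendices.

**The target of a neuron.** Let $P\ge16g(n+d)$ be a power of two, and put $\zeta=P^{-2}$. Each neuron will learn the dataset in some order $\pi$, and will take its seed from its initial readout weight:
$$\xi(a)=\lfloor2^rP|a|\rfloor\bmod2^r.$$
Let $D_\pi$ be $D$ reordered by $\pi$, with all labels multiplied by $y_{\pi(1)}$. Run the sampler on $D_\pi$ with seed $\xi(a)$ to get $(\varsigma,v)$, and define
$$V(a,\pi)=\begin{cases}v&\text{if }\varsigma=\mathrm{sgn}(a)\,y_{\pi(1)},\\-u_{\pi(1)}/g&\text{otherwise.}\end{cases}$$
The second case gives a neuron that vanishes on $\mathbb S$.

**Proposition 3.6.** *For every sampler and all $N,\sigma,\eta,P$, there are $\phi\in C^\infty$ and $\kappa\in(0,1]$ with the following properties. Put $\tilde w=\kappa\sqrt N\,w$ and $\tilde\phi(z)=\sqrt N\,\phi(z/(\kappa\sqrt N))$, so that $f=\frac1N\sum_ja_j\tilde\phi(\tilde w_j\cdot u)$.*

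*(i) The function $\tilde\phi$ equals ReLU outside $[-2\zeta,2\zeta]$ and is within $3\zeta$ of it everywhere. Moreover, $\kappa=1$ whenever $\sigma\le\sigma_0$, where $\sigma_0\ge2^{-\mathrm{poly}(P,r,N)}$.*

*(ii) For each $D$ there are random orders $\pi_j$ such that the pairs $(a_j,\pi_j)$ are i.i.d. and $\pi_j$ is independent of the initial weight $a_j$. With probability $1-O(N(n^2+d)/P)$, where the implied constant is absolute, every $j$ satisfies*
$$\tfrac1P\le|a_j|\le P,\qquad|a_j^{(5)}-a_j|\le\zeta,\qquad\sqrt g\,\big|\tilde w_j^{(5)}-2|a_j|V(a_j,\pi_j)\big|\le2\zeta.$$

*(iii) The claims of Theorem 3.2(b) on evaluation and rounding hold, with an additional polynomial dependence on $P$.*

**Proof of Theorem 3.2.** Write $V_j=V(a_j,\pi_j)$, and define
$$f^*(x)=\frac2N\sum_ja_j|a_j|\,\mathrm{ReLU}(V_j\cdot u),\qquad\bar F=\mathbb E_\pi\big[y_{\pi(1)}F_{D_\pi}\big].$$
Symmetry gives $y_{\pi(1)}\mathcal A_{D_\pi}=\mathcal A_D$, so $\|\bar F-\mathcal A_D\|\le\epsilon$. On the event in (ii),
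$$\|f_5-f^*\|\le2P\cdot5\zeta+\zeta\cdot2PB\le12B/P.$$

Let $\nu_\xi=\mathbb E[a^2\,\mathbf 1\{a>0,\ \xi(a)=\xi\}]$. The function $t^2e^{-t^2/2}/\sqrt{2\pi}$ has integral $\frac12$ and total variation less than $1$ on $(0,\infty)$. Averaging it over consecutive intervals of length $1/P$ changes it by at most $1/P$ in $L^1$, and gives all seeds equal mass. Hence
$$\sum_\xi|\nu_\xi-2^{-r-1}|\le1/P.\tag{3}$$
For each $\pi$ and $\xi$, exactly one sign of $a$ accepts the sampled neuron, namely $\varsigma y_{\pi(1)}$. Since $\pi$ is independent of $a$, (3) implies $\|\mathbb Ef^*-\bar F\|\le2B/P$.

Finally, (2) with $v_j=2a_j^2V_j$ gives $\mathbb E\|f^*-\mathbb Ef^*\|\le14B/\sqrt N$. By Markov's inequality,
$$\|f_5-\bar F\|\le\frac{14B}P+\frac{28B}{\beta\sqrt N}\tag{4}$$
with probability at least $1-\beta/2-O(N(n^2+d)/P)$. Take $P$ to be the least power of two above $Cg(n^2+d)N/\beta$, for a large absolute constant $C$. Since $N\ge(B/(\beta\epsilon))^2$, this gives the error bound, and $P$ is polynomial in $n,d,q,N$. Parts (a) and (b) follow from (i) and (iii). ∎

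**Proof of Theorem 3.1 and Corollary 3.5.** Sufficiency follows from Lemma 2.3 and Theorem 3.2.

For necessity, rotating the inputs together with the first-layer weights preserves the initial law and commutes with training. So does negating the labels together with the readout layer. Reordering does not change the loss. Thus the law of $f_T$ has all three symmetries. If $\mathcal A$ is realizable, then the $\epsilon$-balls around $\mathcal A_D$ and around its transformed counterpart each contain $f_T$ with probability at least $2/3$. They therefore intersect, and we let $\epsilon\to0$.

The same three symmetries hold for a deep FCN. Its mean clipped output is continuous by dominated convergence, so it is a symmetric rule. ∎

**Depth adds no learning rules.** Corollary 3.5 extends the suggestion of Simon et al. from kernels to feature learning. In this setting, no lower bound on sample complexity can separate deep FCNs from 1HL networks of arbitrary activation and width. The necessary width may still be exponential, as in the approximation bounds of Daniely (2017).

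**The kink can encode any implicit bias.** For small $\sigma$, all the activations of Theorem 3.3 coincide outside $[-\epsilon,\epsilon]$. Yet on the same data, one leads to ridgeless kernel regression and another to any other symmetric interpolant we choose.

**Relation to the NTK limit.** Convergence to the NTK concerns a fixed activation as the width grows. Our activation depends on the width, so there is no conflict with it.

## 4. Constructing the Activation

If the residuals stayed equal to the labels and the readout weights stayed fixed, each neuron would evolve on its own. Sample $i$ would act on it only through $\phi'(w\cdot u_i)$. We can therefore view the samples as processors that all run the same code. Each one reads its own preactivation and writes to the others through the Gram matrix. The magnitude of the preactivation tells it which step is running.

### 4.1 From Programs to Activations

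A *program* is a list of step functions $\psi_0,\dots,\psi_{T-1}$. They are constant on the cells of a grid $h\mathbb Z$, where $1/h$ is a power of two. They vanish outside pairwise disjoint *ranges* $I_0,\dots,I_{T-1}$, each a finite union of cells.

The *frozen trajectory* of a neuron starts from $\omega_0=w/\sigma\sim\mathcal N(0,I)$ and follows
$$z_i^t=\omega_t\cdot u_i,\qquad\omega_{t+1}=\omega_t+a\sum_iy_i\,\psi_t(z_i^t)\,u_i.\tag{5}$$
It is *on schedule* if $z_i^t\in I_t$ for all $i$ and all $t<T$.

Let $\theta$ be the standard smooth step built from $e^{-1/t}$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi$ be the $1$-periodic function with
$$\chi(t)=(t-\tfrac12)\,\theta(4Pt)\,\theta(4P(1-t))\qquad(0\le t\le1).$$
It vanishes near $\mathbb Z$ and satisfies $|\chi|\le1$. Its slope is $1$ at distance at least $1/(2P)$ from $\mathbb Z$.

Let $\Omega$ be any power of two that is at least as large as $P$, $N$, $\sigma^2$, $1/\eta$, $1/h$ and every $\sup|\psi_t|$. Define
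$$p_t=\Omega^{12(t-T-1)},\qquad\Phi(z)=\sum_{t<T}p_t\,\psi_t(z)\,\chi(z/p_t).$$
Since $p_t$ divides $h$, the function $\Phi$ is smooth.

**Lemma 4.1.** *Let $\phi(\sigma z)=\sigma^2\sqrt N\,\Phi(z)/\eta$ on the ranges. Suppose that every neuron has $|a|\le P$ and a frozen trajectory that is on schedule, with*
$$\mathrm{dist}(z_i^t,\,p_t\mathbb Z)\ge p_t/P\qquad\text{for all }i\text{ and }t<T.\tag{6}$$
*Then $|a^{(T)}-a|$ and $\sqrt g\,|w^{(T)}/\sigma-\omega_T|$ are at most $\Omega^{-14}$ for every neuron. This remains true if each update of $a$ and of $\sqrt g\,w/\sigma$ is perturbed by at most $p_0$.*

*Proof.* In the variable $\omega=w/\sigma$, while the preactivations lie in the ranges, the network and the updates (1) read
$$f(x_i)=\frac{\sigma^2}\eta\sum_ja_j\Phi(\omega_j\cdot u_i),\qquad\Delta a=\sigma^2\sum_i\rho_i\Phi(\omega\cdot u_i),\qquad\Delta\omega=a\sum_i\rho_i\Phi'(\omega\cdot u_i)u_i.$$
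We show by induction that both deviations are at most $p_t/\Omega^2$ at time $t$. They vanish at time $0$.

By the hypothesis at time $t$ and (6), each true preactivation lies in the same $p_t$-cell as the frozen one, in the part where $\chi'=1$. There $\Phi'=\psi_t(z_i^t)$ and $|\Phi|\le\Omega p_t$. Consequently
$$|\rho_i-y_i|\le2\Omega^5p_t\le1,\qquad|\Delta a|\le2\Omega^3p_t,\qquad|a^{(t)}\rho_i-ay_i|\le3\Omega^6p_t.$$
Since $ng\le\Omega$, the second deviation grows by at most $3\Omega^8p_t$. Including the perturbations, both deviations are now at most $\Omega^{10}p_t=p_{t+1}/\Omega^2$. ∎

### 4.2 A Five-Step Program

Put $h_t=P^{-3t-2}$ and $h=h_4$. The function $\psi_t$ begins by rounding its argument down to a multiple of $h_t$. Sample $k$ *knows* a quantity at time $t$ if it is computed from the rounded $z_k^t$ by a procedure that depends on neither $k$ nor the data. We set $\psi_t=0$ wherever decoding fails or gives values outside the stated bounds.

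Write $s=\mathrm{sgn}(a)$ and $H_{ik}=s\,y_i\,g_{ik}$. The next lemma packs all messages into the digits of one integer, in the manner of Kronecker substitution.

**Lemma 4.2 (Broadcast).** *Let $K=16g^2M$ and $R\ge16$. Suppose that $|z_i^t|\le R/16$ for all $i$, and that each sample $i$ knows*

- *a tag $\tau_i\in\{0,\dots,P-1\}$, all tags being distinct;*
- *an integer message $0\le m_i<M$;*
- *an estimate $\hat a_i\in[1/(2P),2P]$ with $\big||a|/\hat a_i-1\big|\le\frac12K^{-P}$.*

*Set $\psi_t(z_i^t)=R\,K^{\tau_i}(1+4gm_i)/\hat a_i$. Then $R/2<|z_k^{t+1}|<RK^P$, also after rounding. At time $t+1$, sample $k$ knows its own tag and all the triples $(\tau_i,H_{ik},m_i)$.*

*Proof.* Consider the integer
$$J_k=\sum_iH_{ik}(1+4gm_i)K^{\tau_i}.$$
Each coefficient of a power of $K$ in this sum is nonzero and has modulus below $K/4$. Hence $J_k\ne0$, and the moduli of its terms sum to at most $K^P/2$. By (5), the rounded value of $z_k^{t+1}$, divided by $R$, is within $\frac1{16}+\frac14+\frac1{16}<\frac12$ of $J_k$. So sample $k$ knows $J_k$.

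The balanced base-$K$ expansion of $J_k$ gives the occupied tags and the digits $H_{ik}(1+4gm_i)$. Reducing a digit modulo $4g$ gives $H_{ik}$, and division then gives $m_i$. The sample's own tag is the unique one with $|H_{ik}|=g$. ∎

Broadcasting requires every sample to know the random weight $|a|$ very accurately. The first two steps measure it. Define
$$M_3=2^r(2g+1)^n,\qquad K_3=16g^2M_3,\qquad W=P^2K_3^P,$$
$$M_2=2PW,\qquad K_2=16g^2M_2,\qquad\Lambda=P^4K_2^P,$$
$$R_2=16\Lambda^{2P^2+2gP^3+1},\qquad R_3=16R_2K_2^P,\qquad Z=P^3R_3K_3^P.$$
All these numbers have $\mathrm{poly}(P,r)$ bits. For $z\ne0$, write $|z|=\Lambda^{e(z)}\mu(z)$ with $e(z)\in\mathbb Z$ and $\Lambda^{-1/2}\le\mu(z)<\Lambda^{1/2}$.

For now we assume three conditions, whose probability is bounded in Section 4.3.

- **(R1)** $1/P\le|a|\le P$ and $\sqrt g\,|\omega_0|<P$. Also, $|a|$ is farther than $2/W$ from $2^{-r}P^{-1}\mathbb Z$.
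- **(R2)** The integers $\lfloor Pz_i^0\rfloor$ are distinct.
- **(R3)** The tags $\tau_i=\lfloor z_i^2/h_2\rfloor\bmod P$ are distinct.

**Step 0: elect a leader.** On $I_0=[-P,P)$, set $\psi_0(z)=\Lambda^{P^2+1+\lfloor Pz\rfloor}$. By (R2), the sample $\ell$ with the largest preactivation dominates every other term of (5) by a factor of at least $\Lambda$. Thus, for a common exponent $1\le e\le2P^2$,
$$z_k^1=\Lambda^e\,(a\,y_\ell\,g_{\ell k}+\delta_k),\qquad|\delta_k|\le P^2/\Lambda.\tag{7}$$
This bound also covers the rounding, because $P+ngP+1\le P^2$.

**Step 1: announce $|a|$ roughly.** Let $I_1$ be given by $1\le e(z)\le2P^2$ and $\mu(z)\le2gP$. On it, set
$$\psi_1(z)=\Lambda^{2P^2+\lfloor P^2\mu(z)\rfloor}.$$
By (7), the leader's value $c=\lfloor P^2\mu\rfloor$ is within $2$ of $P^2g|a|$. Every other sample has a value of at most $P^2(g-1)|a|+1<c$. So the leader dominates again, and $z_k^2$ has the form (7) with exponent $2P^2+c$. The error bound holds because $2gP+ngP+1\le P^2$.

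**Step 2: learn one column of $H$.** Let $I_2$ be given by $2P^2<e(z)\le2P^2+2gP^3$. Sample $k$ reads $c$ from its exponent. Since $c\ge Pg/2$, the number $P^2g\,\mu/c$ is within $5/P<\frac12$ of the integer $g_{\ell k}$. The sample therefore knows $g_{\ell k}$, and it forms $\hat a_k=\mu/g_{\ell k}$. This estimate satisfies
$$\big|\hat a_k-|a|\big|\le P^2/\Lambda\le1/W,\qquad\big||a|/\hat a_k-1\big|\le2P^3/\Lambda\le\tfrac12K_2^{-P}.$$
It also knows its tag from (R3). Apply Lemma 4.2 with $M_2$, $R_2$ and the messages $m_k=\lfloor W\hat a_k\rfloor$.

**Step 3: share the columns.** Let $I_3$ be given by $R_2/2<|z|<R_2K_2^P$. Sample $k$ now knows its tag, its column $(H_{ik})_i$ sorted by tags, and the estimate $m_k/W$.

This estimate is within $2/W$ of $|a|$, so its relative error is at most $4P/W\le\frac12K_3^{-P}$. By (R1), it also determines $\xi(a)$. Apply Lemma 4.2 with $M_3$, $R_3$ and a message that encodes the column and $\xi(a)$.

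**Step 4: write the weight.** Let $I_4$ be given by $R_3/2<|z|<R_3K_3^P$, and let $\pi$ list the samples by increasing tag. Every sample knows $\xi(a)$, the whole matrix $H$ in the order $\pi$, and its own position in that order.

The moduli of the entries of $H$ give the Gram matrix, and their signs give the labels $sy_i$. Multiplying these labels by $sy_{\pi(1)}$ gives the labels of $D_\pi$. Each sample can therefore compute the same coefficients $\gamma$ with $V(a,\pi)=\sum_i\gamma_iu_i$. Set $\psi_4(z_k^4)=R_4\,sy_k\gamma_k$, with $R_4$ to be chosen below. Then (5) gives
$$\omega_5=\omega_4+R_4\,|a|\,V(a,\pi),\qquad\sqrt g\,|\omega_4|\le Z.\tag{8}$$
For the last bound, note that $|\psi_t|\le2PR_3K_3^P$ for $t\le3$. Each of the first four steps thus moves $\sqrt g\,\omega$ by at most $Z/8$.

The five ranges are disjoint and lie in $[-Z,Z]$, and the trajectory is on schedule.

### 4.3 The Program Succeeds with High Probability

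Let $E_t$ be the event that $\mathrm{dist}(z_i^{t'},h_{t'}\mathbb Z)\ge h_{t'}/P$ for all $i$ and all $t'<t$.

**Lemma 4.3.** *Let $t\le4$ and $0<p\le Ph_t$. Let $U$ be uniform on $(\mathbb R/p\mathbb Z)^{d+1}$ and independent of $a$. The total variation distance between $(a,\ \omega_t\bmod p)$ and $(a,U)$ is at most $\Pr(E_t^c)+(d+1)/P$. This quantity is $O((n+d)/P)$.*

*Proof.* Tile $\mathbb R^{d+1}$ by cubes of side $p$, and resample $\omega_0$ uniformly within its cube. The standard normal density has total variation less than $1$. Hence resampling changes the law of $\omega_0$ by at most $(d+1)p\le(d+1)/P$.

Fix $a$, and suppose that a cube contains a starting point for which $E_t$ holds. Since $u_i$ is an integer vector, $|u_i|_1\le g$. So preactivations vary over the cube by less than $P^2h_t$, which is at most $h_{t'}/P$ for all $t'<t$. By induction on $t'$, all points of the cube visit the same cells and receive the same updates. Thus $\omega_t-\omega_0$ is constant on the cube, and after resampling $\omega_t\bmod p$ is exactly uniform. Such pairs of $a$ and a cube have probability at least $\Pr(E_t)$. This proves the first claim.

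For a nonzero integer vector $u$, the variable $U\cdot u$ is uniform modulo $p$. Taking $p=h_t$ gives
$$\Pr(E_{t+1}^c)\le2\Pr(E_t^c)+(d+1+2n)/P.$$
Since $\Pr(E_0^c)=0$, the second claim follows. ∎

Elementary Gaussian estimates show that (R1) fails with probability $O(1/P)$, using $W\ge2^rP^2$. Condition (R2) fails with probability at most $n^2/P$, because $z_i^0-z_k^0$ is Gaussian with variance at least $1$.

Next apply Lemma 4.3 with $t=2$ and $p=Ph_2$. We can couple $\omega_2\bmod p$ to a uniform $U$ that is independent of $a$, so that they differ with probability $O((n+d)/P)$. The tags are functions of $\omega_2\bmod p$. When they are computed from $U$, a given pair collides with probability at most $2/P$, because $U\cdot(u_i-u_k)$ is uniform.

Define $\pi$ from the tags of $U$, breaking ties by index. Then $\pi$ is independent of $a$. Outside an event of probability $O((n^2+d)/P)$, condition (R3) holds and $\pi$ is the true tag order.

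Finally, Lemma 4.3 with $p=p_t$ shows that (6) fails with probability $O((n+d)/P)$.

### 4.4 Proof of Proposition 3.6

Set
$$\sigma_0=\frac{\zeta}{\sqrt N\,Z},\qquad\kappa=\min\{1,\sigma_0/\sigma\},\qquad R_4=\frac2{\kappa\sigma\sqrt N}.$$
Choose $\Omega$ as in Section 4.1, with $\Omega\ge1/(\kappa\sigma)$ in addition. The activation is
$$\phi(z)=\frac{\sigma^2\sqrt N}\eta\,\Phi(z/\sigma)+\kappa\,z\,\theta\big(z/(\sigma Z)\big).\tag{9}$$
The first term is supported in $[-\sigma Z,\sigma Z]$ and is bounded by $\Omega^4p_{T-1}\le\kappa\sigma$. So $\phi$ equals $\kappa\,\mathrm{ReLU}$ outside $[-2\sigma Z,2\sigma Z]$, and is within $3\kappa\sigma Z$ of it everywhere. Since $\kappa\sigma\sqrt NZ\le\zeta$, this proves (i).

The second term of (9) vanishes when $z/\sigma$ lies in a range. By Section 4.3 and a union bound over the neurons, Lemma 4.1 and (8) apply with the probability stated in (ii). They give $|a^{(5)}-a|\le\zeta$ and
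$$\sqrt g\,\big|\tilde w^{(5)}-2|a|V\big|\le\kappa\sigma\sqrt N\,(Z+1)\le2\zeta.$$
This proves (ii).

For (iii), stop the sampler after $T_{\rm s}$ steps on every input, so that its outputs are at most $2^{T_{\rm s}}$. Then $\log\Omega$ can be taken polynomial. Evaluating (9) or its derivative requires arithmetic on numbers of polynomial length, evaluations of $\theta$ and $\theta'$, and at most one call to the sampler. The tolerance in Lemma 4.1 gives the claim about rounding. ∎

## 5. Case Study: Hidden Parities

Simon et al. designed an activation for one known parity and trained on half of the Boolean cube. We can handle all parities at once, with polynomially many samples.

**Corollary 5.1.** *Let $\sigma=1$ and fix a rational $\eta>0$. For large $d$ there is a smooth activation, computable in polynomial time, with the following property. For every $S\subseteq\{1,\dots,d\}$, train a network of width $O(d^4)$ for five steps on $4d^2$ uniform points of $\{\pm1\}^d$, labeled by $\prod_{j\in S}x_j$. With probability at least $0.9$, it classifies the whole cube correctly.*

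*Proof.* Let $\mathfrak D$ consist of the datasets of $n=4d^2$ distinct cube points, labeled by a parity or its negative, such that:

1. no nonzero multilinear polynomial of degree at most two vanishes on all the inputs;
2. the inputs, read as bit strings, affinely span $\mathbb F_2^d$.

A nonzero polynomial as in condition 1 is nonzero on at least a quarter of the cube. So until the evaluation matrix has full rank, each new point raises its rank with probability at least $1/4$. The same holds over $\mathbb F_2$ with probability at least $1/2$. A random sample therefore lies in $\mathfrak D$ with probability $1-o(1)$.

We first recover the coordinates from the Gram matrix, using a condition like the Schur independence of Kueng & Tropp (2021). Let $X$ be the $n\times d$ input matrix. From $G$ we know $\Gamma=XX^\top$. Compute a rational basis of the space of symmetric matrices $Y$ that have constant diagonal and range inside that of $\Gamma$.

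By condition 1, these are exactly the matrices $XAX^\top$ with $A$ diagonal. Also $Y\Gamma^+X=XA$. The columns of $X$ are thus the common eigenvectors of the matrices $Y\Gamma^+$ on the range of $\Gamma$. The eigenvalues are rational, so we recover the columns in polynomial time, up to order and sign.

The sampler gives each column a uniformly random sign, and then finds the signed parity by Gaussian elimination. The parity is a function of the sum of the selected coordinates. Its piecewise linear interpolant uses at most $d+1$ ReLU neurons, each with $\sqrt g\,|v|=O(d)$. Selecting one at random gives a sampler of size $O(d^2)$.

The mean of this sampler equals the target on the cube. Because the column signs are random, the mean is a symmetric rule. Apply Theorem 3.2 with $\epsilon=1/4$ and $\beta=1/20$. ∎

Parities are hard for statistical queries (Kearns, 1998). Lower bounds of that type therefore cannot extend to high-precision gradient descent with general activations, even with one hidden layer and Gaussian initialization.

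## 6. Conclusions

In the setting studied here, the activation of a 1HL network can prescribe the whole learning rule, subject only to three symmetries. It can do so efficiently when the rule has an efficient sampler of polynomial size.

These are results about expressive power, and we report no experiments. Our activations oscillate on very fine scales and depend on the sample size, the width, the step size and the initialization scale. They need polynomially many bits of precision, far more than is used in practice. We make no claim about minibatches, substantial gradient noise or gradient flow.

The results also show that a general theory of trained networks has to use quantitative regularity of the activation, since smoothness and uniform closeness to ReLU are not enough. A natural next question is which rules remain realizable under a fixed bound on $\phi''$, or under gradient flow.

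## A. Proof of Theorem 3.3

Use the interpolating sampler of Lemma 2.3 with accuracy $\epsilon/2$, and apply Proposition 3.6. Constants $C$ below depend only on this sampler and on $\mathfrak D$. We take $N$ large and then $P$ large.

For each order $\pi$ and each $i$, some seed produces $2^rv_i^\circ$, and one sign of $a$ accepts it. By (3), once $P\ge2^{r+2}$,
$$\mathbb E\big[a^2\mathbf 1\{V=2^rv_i^\circ\}\big]\ge2^{-r-2}.$$
Put $\lambda=2^{-r-3}$. By Chebyshev's inequality, for large $N$ and with probability at least $1-\beta/4$,
$$\frac1N\sum_ja_j^2\le2,\qquad\frac1N\sum_ja_j^2\,\mathbf 1\{V_j=2^rv_i^\circ\}\ge\lambda\quad\text{for all }i.\tag{10}$$
We work on the event where (10), (4) and Proposition 3.6(ii) all hold. For large $P$, it has probability at least $1-\beta$. Since $\bar F$ interpolates, (4) makes the residual vector $\rho^{(5)}$ as small as we wish.

Let $\mathcal U$ be the convex set of parameters $(a_j',\tilde w_j)_j$ with
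$$\big|(a_j',\tilde w_j)-(a_j,\,2|a_j|V_j)\big|\le\delta|a_j|\qquad\text{for all }j.$$
The numbers $V_j\cdot u_i$ come from a fixed finite set that excludes zero, and $\zeta\le|a_j|/P$. So for small $\delta$ and large $P$, all training preactivations keep their signs on $\mathcal U$ and stay outside $[-2\zeta,2\zeta]$. On $\mathcal U$, the updates (1) are therefore
$$\Delta a_j'=\frac\eta N\sum_i\rho_i\,\mathrm{ReLU}(\tilde w_j\cdot u_i),\qquad\Delta\tilde w_j=\eta\kappa^2a_j'\sum_i\rho_i\,\mathbf 1_{ji}\,u_i,$$
where $\mathbf 1_{ji}=\mathbf 1\{V_j\cdot u_i>0\}$.

Put $\eta'=\eta(\kappa^2+1/N)$, and define
$$\Theta_{ik}=\frac\eta N\sum_ja_j^2\Big[\frac4N\,\mathrm{ReLU}(V_j\cdot u_i)\,\mathrm{ReLU}(V_j\cdot u_k)+\kappa^2\,\mathbf 1_{ji}\mathbf 1_{jk}\,g_{ik}\Big].$$
Every summand is positive semidefinite, and the bumps contribute diagonal matrices. So (10) gives $\Theta\succeq\lambda\eta'I$. Also, for $N\ge4B^2$,
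$$\mathrm{tr}\,\Theta\le\eta\,(8nB^2/N+2ng)\le1.$$

A step from $\mathcal U$ moves neuron $j$ by at most $C\eta'|a_j||\rho|$. If the step ends in $\mathcal U$, integrating the Jacobian along it shows that the new residual is $(I-\Theta+E)\rho$, where $E$ has operator norm at most $C\delta\eta'$. Fix $\delta$ with $C\delta\le\lambda/2$. Then each such step multiplies $|\rho|$ by at most $1-\lambda\eta'/2$.

Summing the geometric series, the total movement of neuron $j$ after time $5$, up to and including a first exit from $\mathcal U$, is at most
$$2C|a_j|\,|\rho^{(5)}|/\lambda.$$
At time $5$ the neuron is within $3|a_j|/P$ of the center of $\mathcal U$. For large $N$ and $P$, no exit is therefore possible. The parameters converge and the residual tends to zero.

Since $\tilde\phi$ is within $3\zeta$ of the $1$-Lipschitz function ReLU, the movement bound also gives $\|f_t-f_5\|\le C(|\rho^{(5)}|+\zeta)$ for all $t\ge5$. Together with (4) and $\|\bar F-\mathcal A_D\|\le\epsilon/2$, this proves the error bound. The claim about small $\sigma$ follows from Proposition 3.6(i). ∎

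## B. Proof of Theorem 3.4

The entries $g_{ik}$ still lie in $[1,g]$, but Lemma 4.2 needs them to be integers. We replace it by a walk that records the Gram matrix in the exponent. We choose $N,P,J,\Lambda,\Omega$ large, in this order, with the last four being powers of four. Probabilities refer to both the data and the initialization.

**The sampler.** Almost surely, the inputs affinely span $\mathbb R^d$ and the entries $g_{ik}$ with $i<k$ are distinct and less than $g$. By Lusin's theorem, there is a compact spanning family $\mathfrak D$ of probability at least $1-\beta/4$ on which $\mathcal A$ is continuous. Adding finitely many images, we may assume that it is closed under reordering and label negation.

For each $D\in\mathfrak D$, choose a ReLU network at distance less than $\epsilon/3$ from $\mathcal A_D$, and expand its weights in the $u_i$. The same coefficients work for all datasets in $\mathfrak D$ whose $(G,y)$ is close enough to that of $D$. Otherwise a sequence of counterexamples would have a subsequence converging to some $OD\in\mathfrak D$, contradicting continuity and symmetry.

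By the Lebesgue number lemma, we obtain a sampler of finite size that represents $\mathcal A$ on $\mathfrak D$ within $\epsilon/3$. It depends on $G$ only through the cells of a fixed grid that contain the off-diagonal entries. Cell boundaries have probability zero.

**The walk.** Put $c_{ik}=\lfloor J|a|g_{ik}\rfloor$. As $J\to\infty$, with probability tending to one:

- the $c_{ik}$ with $i<k$ are distinct and less than $c_{11}$;
- the approximations $g\,c_{ik}/c_{11}$ of $g_{ik}$ and $c_{11}/(Jg)$ of $|a|$ give the correct grid cells and the correct seed $\xi(a)$.

We assume this, together with (R2) and the first two conditions of (R1). Fix an integer $L>4JgP+2P^2+1$. Say that the neuron is *at $k$* if, for a common exponent $e$,
$$z_i^t=\Lambda^e(a\,y_k\,g_{ki}+\delta_i),\qquad|\delta_i|\le P^2/\Lambda\quad\text{for all }i.$$
Write $c(z)=\lfloor J\mu(z)\rfloor$. As $\Lambda\to\infty$, with probability tending to one, every $J|a|g_{ki}$ is farther than $JP^2/\Lambda$ from $\mathbb Z$. Then $c(z_i^t)=c_{ki}$ whenever the neuron is at $k$.

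The first step uses $\psi_0(z)=\Lambda^{L+P^2+\lfloor Pz\rfloor}$ on $I_0=[-P,P)$, which puts the neuron at a leader $\ell$. For $t\ge1$, let $I_t$ be given by $L^t\le e(z)<2L^t$ and $\mu(z)\le2gP$. A *move* specifies a set of allowed values of $c$, which may depend on $e(z)$, and puts
$$\psi_t(z)=\Lambda^{L\,e(z)+2c(z)+\mathbf 1\{z<0\}}\ \text{ if }c(z)\text{ is allowed},\qquad\psi_t(z)=0\ \text{ otherwise}.$$
As in (7), a move from $k$ ends at the sample $i$ with the largest allowed $c_{ki}$. It appends to the exponent one base-$L$ digit, which records $c_{ki}$ and $sy_k$. The walk has two phases.

1. From $\ell$, allow all values and so record $c_{\ell\ell}$. Then repeat the following $n-1$ times: move to the largest unrecorded value $c_{\ell k}$, and return to $\ell$ by allowing only that value. This records row $\ell$ and all the signs $sy_k$.
2. For each $k\ne\ell$, repeat the following $n-2$ times. Move to $k$ by allowing only $c_{\ell k}$. Next, move to the largest value $c_{ki}$ not yet recorded from $k$, excluding $c_{kk}$ and $c_{k\ell}$. Finally, allow all the values $c_{\ell j}$ with $j\ne\ell$. By distinctness, this last move returns to $\ell$ and records $c_{\ell i}$, which identifies $i$.

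The neuron ends at $\ell$. Let $\pi$ order the samples by decreasing $g_{\ell i}$. Given the data, $\pi$ depends only on $\omega_0$ and is independent of $a$. Every sample reads all the $c_{ik}$ and all the signs from the exponent, and reads its own position from $c(z)$.

We finish with the rule of Step 4. This gives the analogue of (8) for some finite $Z$ that also bounds the ranges. The number of steps is
$$T=3+2(n-1)+3(n-1)(n-2)\le3n^2.$$

**The activation.** Given $D$ and $a$, the variable $z_i^t-z_i^0$ takes finitely many values. Hence $z_i^t$ has an absolutely continuous law. By the Riemann–Lebesgue lemma, $z_i^t/p\bmod1$ converges in law to the uniform distribution as $p\to0$. So for large $\Omega$, condition (6) fails with probability $O(nT/P)$ per neuron.

Lemma 4.1, the activation (9) with its error estimates, and the derivation of (4) from them do not use integrality. They apply with $T$ in place of $5$. Choose $N$ and $P$ so that the right side of (4) is at most $2\epsilon/3$. Choose $P,J,\Lambda,\Omega$ so that the exceptional events above have total probability at most $\beta/4$ over all neurons. The Markov step in (4) fails with probability at most $\beta/2$, and $D\notin\mathfrak D$ has probability at most $\beta/4$. This completes the proof. ∎
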